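# Coloring Graphs by the Dimension of Realizations Minimizing the Maximum Eigenvalue of the Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the maximum Laplacian eigenvalue over edge weights is dual to a graph realization problem. Göring, Helmberg and Reiss introduced the least dimension $\mathrm d(G)$ that admits an optimal realization for all node weights and edge lengths. We show that this parameter controls colorings. For every $\varepsilon>0$ and all sufficiently large $k$, every node weighted graph with $\mathrm d(G)\le k$ has a $k$-colorable induced subgraph carrying all but an $\varepsilon$-fraction of the weight. Hence the fractional chromatic number is at most $(1+o(1))\,\mathrm d(G)$ as $\mathrm d(G)\to\infty$, and a graph on $n$ nodes has chromatic number at most $\mathrm d(G)+o(n)$. The coefficient one is best possible. We also prove $\chi(G)\le2\,\mathrm d(G)$ for every graph with an edge. All bounds remain valid for the signed Colin de Verdière parameter.

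**Keywords:** spectral graph theory, semidefinite programming, graph realization, fractional coloring, odd minor

**MSC 2020:** 05C50; 05C15, 05C83, 90C22

## 1 Introduction

Consider a finite simple graph $G=(N,E)$ with $n$ nodes. For edge weights $w\ge0$, its Laplacian $L_w$ is the matrix of the quadratic form $\sum_{ij\in E}w_{ij}(x_i-x_j)^2$. Göring, Helmberg and Reiss [6] studied how to distribute a fixed total weight so that $\lambda_{\max}(L_w)$ is smallest. With node weights $s>0$ and edge lengths $l>0$, their generalized dual problem is

$$
\begin{array}{rl}
\text{minimize}&\sum_{i\in N}s_i\|v_i\|^2\\
\text{subject to}&\|v_i-v_j\|\ge l_{ij}\quad(ij\in E),\qquad v_i\in\mathbb R^n\quad(i\in N).
\end{array}\tag{1}
$$

For $E\ne\emptyset$ let $\mathrm d(G)$, written $\mathrm d^{\lambda_{\max}}(G)$ in [6], be the least $d$ such that (1) has an optimal solution in $\mathbb R^d$ for all $s$ and $l$. By [6], this number is at most the tree-width plus one, equals $1$ on bipartite graphs, and equals $n-1$ on $K_n$. It is therefore not minor monotone, and [6] ends with doubts about its usefulness. On bipartite and complete graphs, however, $\mathrm d(G)=\chi(G)-1$. This suggests asking whether $\mathrm d(G)$ bounds the number of colors needed in general.

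The classical conjectures of this kind have recently been refuted. Hadwiger's inequality $\chi\le h$, where $h$ is the order of a largest complete minor, and Colin de Verdière's inequality $\chi\le\mu+1$ [3] fail even for the fractional chromatic number $\chi_f$ [15, 16]. For the order $h_o$ of a largest complete odd minor, Kühn, Sauermann, Steiner and Wigderson [9] found graphs with $\chi\ge(\frac32-o(1))h_o$. All these counterexamples have independence number $\alpha\le2$.

We will see that $h_o(G)\le\mathrm d(G)+1$. The best earlier bounds in terms of $\mathrm d$ that we know of follow from this inequality. Kawarabayashi and Reed [8] give $\chi_f\le2\mathrm d+4$, and Wood [19], extending work of Norin, gives $\chi\le3\mathrm d+2$. We prove

$$
\chi_f(G)\le(1+o(1))\,\mathrm d(G),\qquad \chi(G)\le\mathrm d(G)+o(n),\qquad\chi(G)\le2\,\mathrm d(G),
$$

where the limits are $\mathrm d(G)\to\infty$ and $n\to\infty$, respectively. The first two bounds come from one theorem on partial colorings (Theorem 6). The second yields $\chi\le(1+o(1))\mathrm d$ for bounded independence number, where the corresponding statement for $h_o$ is false. We do not prove $\chi\le(1+o(1))\mathrm d$ for all graphs.

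The proofs work for the signed Colin de Verdière parameter $\nu(G)\le\mathrm d(G)$ of Arav, Hall, Li and van der Holst [1]. It is defined by the same matrices and the same transversality condition as $\mu$, but concerns the largest eigenvalue in place of the second smallest. So the fractional form of Colin de Verdière's conjecture holds asymptotically at the upper end of the spectrum.

The closest precursor of our method is H. T. Hall's Delta Theorem [7]. It uses a greedy node order to bound the minimum degree by the corank of a semidefinite matrix whose signs are unrestricted. No degree bound is possible with the signs prescribed by (1), as complete bipartite graphs show. Our substitute bounds the number of common neighbors of cliques (Theorem 8).

Section 2 relates (1) to $\nu$, and Section 3 provides two operations on matrices. The main results are stated in Section 4. Sections 5 and 6 contain the proofs of Theorems 8 and 6. Section 7 discusses what remains open.

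We write $\mathbf 1$ for the all ones vector and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. For a node set $B$, $\partial B$ is the set of its neighbors outside $B$. A *partial $k$-coloring* is a proper $k$-coloring of an induced subgraph. A *separation* $(A,A')$ is a pair of sets covering the nodes, with no edge between $A\setminus A'$ and $A'\setminus A$. Its *order* is $|A\cap A'|$.

## 2 Realizations and the dual slack matrix

For multipliers $w\ge0$, the slack matrix of (1) is $Z=\operatorname{Diag}(s)-L_w$. If $X$ is the Gram matrix of a realization, then

$$
\sum_{i}s_i\|v_i\|^2=\langle Z,X\rangle+\sum_{ij\in E}w_{ij}\|v_i-v_j\|^2.\tag{2}
$$

Let $\mathcal S(G)$ be the space of symmetric $N\times N$ matrices vanishing on all pairs of distinct nonadjacent nodes. A *kernel representation* of a symmetric matrix of corank $c$ is a matrix $P$, with columns $p_i\in\mathbb R^c$, whose rows form a basis of the kernel.

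**Definition 1** *A positive semidefinite $Z\in\mathcal S(G)$ with kernel representation $P$ is* stable *if $\Omega=0$ is the only symmetric matrix satisfying*

$$p_i^\top\Omega p_j=0\quad\text{whenever } i=j\text{ or }ij\in E.\tag{3}$$

*We denote by $\nu(G)$ the largest corank of a stable $Z\in\mathcal S(G)$ with $Z_{ij}>0$ for all $ij\in E$.*

Stability is the Strong Arnold Property: no nonzero symmetric $Y$ with $ZY=0$ vanishes on the diagonal and on the edges. The absence of nonzero solutions of (3) is an open condition on $P$.

A *signed graph* has *odd* and *even* edges. *Switching* at a node changes the parity of its incident edges. A signed graph is *balanced* if switchings can make all edges even. A node set is balanced if it induces a balanced subgraph. *Signed minors* arise by deletions, switchings and contractions of even edges. An ordinary graph is identified with the signed graph in which every edge is odd, so it is balanced exactly if it is bipartite.

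For signed graphs, $\nu$ is defined by requiring $Z_{ij}>0$ on odd edges and $Z_{ij}<0$ on even edges. The entry is unrestricted if $i$ and $j$ are joined by edges of both kinds.

**Theorem 2 (see [1, Theorem 1])** *The parameter $\nu$ does not increase when passing to a signed minor.*

The matrix $\mathbf 1\mathbf 1^\top$ shows $\nu(K_t)\ge t-1$. Hence $h_o(G)\le\nu(G)+1$, and every clique has at most $\nu(G)+1$ nodes. The next observation adapts the known connection between the Strong Arnold Property and uniqueness in semidefinite programs, compare [10].

**Observation 3** *If $G$ has an edge, then $\nu(G)\le\mathrm d(G)$.*

**Proof.** Let $Z$ attain $c=\nu(G)$, with kernel representation $P$. We may assume $c\ge2$. Then all $Z_{ii}$ are positive. Otherwise $i$ is isolated, the unit vector $e_i$ lies in the kernel, and a kernel vector $y\neq0$ with $y_i=0$ gives a matrix $e_iy^\top+ye_i^\top$ violating stability.

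Put $s=Z\mathbf 1>0$ and $w_{ij}=Z_{ij}$, so that $Z=\operatorname{Diag}(s)-L_w$. For $t>0$ put $l_{ij}^2=\|p_i-p_j\|^2+2t$. The Gram matrix $P^\top P+tI$ is feasible. By (2), an optimal realization of dimension at most $\mathrm d(G)$ satisfies

$$\langle Z,X\rangle+\sum_{ij\in E}w_{ij}\big(\|v_i-v_j\|^2-l_{ij}^2\big)\le t\operatorname{tr}Z .$$

All terms on the left are nonnegative, and $X$ stays bounded as $t\to0$. So some limit $X$ has rank at most $\mathrm d(G)$, satisfies $ZX=0$, and has the same edge lengths as $P$.

Let $Y=X-P^\top P$ and $y_i=Y_{ii}$. Then $2Y_{ij}=y_i+y_j$ on edges, and

$$0=\sum_iy_i(ZY)_{ii}=\sum_iZ_{ii}y_i^2+\tfrac12\sum_{ij\in E}w_{ij}(y_i+y_j)^2 .$$

Thus $Y$ vanishes on the diagonal and on the edges. Stability gives $Y=0$, so $X$ has rank $c$. ■

## 3 Basic properties of stable matrices

In this section $F$ is a graph on the node set $U$, and $Z\in\mathcal S(F)$ is stable of corank $c$ with kernel representation $P$. The first lemma is the usual transversality argument going back to [3].

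**Lemma 4**

*(a) Let $c\ge1$ and let $A\in\mathbb R^{(c-1)\times c}$ have full rank. Arbitrarily close to $Z$ there are stable matrices in $\mathcal S(F)$ of corank $c-1$, with kernel representations arbitrarily close to $AP$.*

*(b) For every sufficiently small symmetric $B$ there is $Z'\in\mathcal S(F)$ such that $Z'-B$ is positive semidefinite of corank $c$. As $B\to0$, we may take $Z'\to Z$ and a kernel representation of $Z'-B$ tending to $P$.*

**Proof.** Let the columns of $R$ form a basis of the range of $Z$. For symmetric $M$ near $Z$ put

$$P_M=P-PMR(R^\top MR)^{-1}R^\top,\qquad\Psi(M)=P_MMP^\top .$$

Then $\Psi(M)$ is a Schur complement with respect to a positive definite block. So $M$ is positive semidefinite exactly if $\Psi(M)$ is, and $\ker M=P_M^\top\ker\Psi(M)$.

The derivative of $\Psi$ at $Z$ is $D\mapsto PDP^\top$. By stability it maps $\mathcal S(F)$ onto the symmetric $c\times c$ matrices. For small symmetric $B$ and $\Omega$, the implicit function theorem therefore gives $Z'\in\mathcal S(F)$ with $\Psi(Z'-B)=\Omega$, where $Z'\to Z$ as $(B,\Omega)\to0$.

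For (b) take $\Omega=0$. For (a) take $B=0$ and $\Omega=taa^\top$, where $a$ spans $\ker A$ and $t>0$ is small. The representation $AP$ admits no nonzero solution of (3), and this persists nearby. ■

**Lemma 5** *Let $T\subseteq U$ be such that the $p_i$, $i\in T$, span $\mathbb R^c$, and let $z\in\mathbb R^U_+$ have support $T$. Form $F^+$ by adding a nonempty clique $K$ of new nodes, each joined to all of $T$. For small $t>0$ there is a stable $Z^+\in\mathcal S(F^+)$ of corank $c+|K|-1$ that is positive on the new edges and has the kernel representation*

$$(p_i(t),\,0)\quad(i\in U),\qquad\Big(-\frac{t}{|K|}P(t)z,\ u_i\Big)\quad(i\in K).\tag{4}$$

*Here the $u_i\in\mathbb R^{|K|-1}$ are the vertices of a regular simplex centered at the origin. As $t\to0$, $P(t)$ tends to $P$ and the $U\times U$ block of $Z^+$ tends to $Z$.*

**Proof.** Apply Lemma 4(b) with $B=t^2zz^\top$ to obtain $Z'$ and $P(t)$. Let $Z^+$ be the matrix of the quadratic form

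$$x^\top(Z'-t^2zz^\top)x+(tz^\top x+\mathbf 1^\top y)^2,\qquad x\in\mathbb R^U,\ y\in\mathbb R^K .$$

It is positive semidefinite, with blocks $Z'$, $tz\mathbf 1^\top$ and $\mathbf 1\mathbf 1^\top$, and (4) describes its kernel.

Let $\Omega$ satisfy (3) for $F^+$. The vectors of $T\cup K$ span the whole space, so $\Omega$ annihilates every vector of $K$. For small $t$, the conditions belonging to $F$ force the form $\Omega$ to vanish on $\mathbb R^c\times\{0\}$. This subspace and the vectors of $K$ span the whole space, so $\Omega=0$. ■

## 4 Main results

By Observation 3, $\nu(G)$ may be replaced by $\mathrm d(G)$ in all the following bounds if $G$ has an edge.

**Theorem 6** *For every $\varepsilon>0$ there is $k_0$ with the following property. If $k\ge k_0$ is an integer, $\nu(G)\le k$ and $\omega\in\mathbb R^N_+$, then $G$ has a partial $k$-coloring whose uncolored nodes have weight at most $\varepsilon\,\omega(N)$.*

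The proof occupies Section 6.

**Corollary 7** *Let $\varepsilon>0$ and $a\geq 1$.*

*(a) If $\nu(G)\le k$ and $k$ is sufficiently large in terms of $\varepsilon$, then $n/\alpha(G)\le\chi_f(G)\le(1+\varepsilon)k$.*

*(b) If $n$ is sufficiently large in terms of $\varepsilon$, then $\chi(G)\le\nu(G)+\varepsilon n$.*

*(c) If $\alpha(G)\le a$ and $n$ is sufficiently large in terms of $a$ and $\varepsilon$, then $\chi(G)\le(1+\varepsilon)\nu(G)$.*

**Proof.** We rescale $\varepsilon$ as needed. For every $\omega$, the heaviest color class in Theorem 6 has weight at least $(1-\varepsilon)\omega(N)/k$. Linear programming duality gives (a). For (b), take $\omega=\mathbf 1$ and $k=\max\{\nu(G),k_0\}$, and give each uncolored node a new color. Part (c) follows from (b) and $n\le a\chi(G)$. ■

The linear algebra enters the proof of Theorem 6 through the next result, which is proved in Section 5.

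**Theorem 8 (Clique Order)** *Let $q\ge2$ and $H\subseteq N$. There is a linear order of $N$ with the following properties.*

*(i) Every $q$-clique $K$ of $G-H$ has at most $\frac q{q-1}\nu(G)+q$ common neighbors in $G$ that precede all nodes of $K$.*

*(ii) Every node of $H$ has at most $2\nu(G)$ preceding neighbors outside $H$.*

Take $q=2$ and $H=\emptyset$, and count each triangle at its last two nodes. This shows that

$$G\text{ has at most }(2\nu(G)+2)|E|\text{ triangles.}\tag{5}$$

If all nodes must be colored and $n$ is unrestricted, we obtain the factor two. The argument combines a partition of Steiner [18] with a greedy order as in [7].

**Theorem 9** *Every graph satisfies $\chi(G)\le2\nu(G)$.*

**Proof.** Repeatedly remove a maximal node set inducing a connected bipartite graph. By maximality, a remaining node adjacent to such a part has neighbors on both of its sides. Let $F$ be the graph of adjacencies between the parts. Contracting the parts shows that $F$, with each edge taken in both parities, is a signed minor of $G$. Hence all stable matrices on subgraphs of $F$ have corank at most $\nu(G)$, whatever their signs.

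Starting from $U=\emptyset$, we grow a node set $U$ of $F$ and a stable matrix on $F[U]$ of corank $c$. We maintain that, for each $x\notin U$, the neighbors of $x$ in $U$ have linearly independent vectors.

If every such $x$ has fewer than $c$ neighbors in $U$, lower $c$ by Lemma 4(a) with generic $A$. Otherwise add a node $x$ with exactly $c$ neighbors in $U$, and border the matrix by a zero row and column. The new vectors are $(p_i,0)$ and $(0,1)$. The invariant persists, and the new matrix is stable because the vectors of $x$ and its neighbors span the space. Thus $c+1\le\nu(G)$.

So every node of $F$ has fewer than $\nu(G)$ earlier neighbors, and $\chi(G)\le2\chi(F)\le2\nu(G)$. ■

**Example 10 (sharpness)** *For $n\ge2$ we have $\nu(K_n)=\mathrm d(K_n)=n-1$ and $\chi_f(K_n)=n$. So the leading coefficients in Corollary 7 cannot be lowered. Bipartite graphs with an edge attain Theorem 9. By Corollary 7(c), the graphs of [9] satisfy $\mathrm d\ge(\frac32-o(1))h_o$, so complete odd minors do not account for their dimension.*

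## 5 Proof of Theorem 8

We grow an initial segment $U$ of the order, a spanning subgraph $F$ of $G[U]$, and a stable $Z\in\mathcal S(F)$ that is positive on the edges of $F$. Its corank $c$ is at most $\nu(G)$ by Theorem 2. Initially $U=\emptyset$ and $c=0$.

The *candidates* are the $q$-cliques of $G-H-U$ and the singletons in $H\setminus U$. For a candidate $K$, let $T(K)$ be the set of its common $G$-neighbors in $U$. Let $r(K)$ be the rank of their vectors. We maintain

$$
r(K)\ge\Big(1-\frac1q\Big)\cdot\begin{cases}|T(K)|&\text{for $q$-cliques,}\\ |T(K)\setminus H|&\text{for singletons.}\end{cases}\tag{6}
$$

All perturbations are chosen so small that they lower no rank and keep the edge entries positive. While some $q$-clique is a candidate, perform the first applicable step.

1. *Some $q$-clique candidate $K$ has $r(K)=c$.* Append it to $U$ by Lemma 5 with $T=T(K)$. Suppose a remaining candidate gains $j$ common neighbors. By the simplex coordinates in (4), its rank grows by at least $\min\{j,q-1\}\ge(1-1/q)j$.

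2. *Some singleton candidate $K$ has $r(K)=c$.* Append it by Lemma 5 with $T=T(K)$. The possible vectors $Pz$ fill an open set, and the common neighbors of each $q$-clique candidate span a proper subspace. Choose $z$ with $Pz$ outside all these subspaces. Then every $q$-clique that gains a common neighbor also gains rank. For singletons the right hand side of (6) is unchanged.

3. *All candidates have rank less than $c$.* Apply Lemma 4(a), with the line $\ker A$ outside the spans belonging to the candidates. No rank decreases.

Each step preserves (6). The process terminates, since step 3 lowers $c$ and the other steps enlarge $U$. At the end, append the remaining nodes of $H$ and then all other nodes.

Every $q$-clique $K$ of $G-H$ meets $U$ when the process stops. Just before it first does so, (6) gives $|T(K)|\le\frac q{q-1}\nu(G)$. The next step appends at most $q$ nodes, which proves (i). For (ii), apply (6) just before the node is appended in step 2, or otherwise when the process stops. ■

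## 6 Proof of Theorem 6

We first show that a graph with $\nu\le k$ consists, apart from few nodes, of a bipartite part and a part of maximum degree $O(k)$. In the latter, most edges leaving a typical large clique end in a set of $O(k)$ nodes. This allows us to analyze random greedy coloring along the order of Theorem 8. Weights are then handled one scale at a time.

Throughout, $k$ is a positive integer. We use the following known results.

* **(M)** Average degree at least $4t$ forces a $t$-connected subgraph (Mader, see [4]).
* **(N)** There is an absolute constant $c$ such that, for $0<\gamma<1/3$ and $t\ge2$, average degree at least $ct\sqrt{\log(1/\gamma)}$ forces a minor with $t$ nodes and at least $(1-\gamma)\binom t2$ edges [14, Theorem 3.1].
* **(P)** For a node set $S$ of a signed graph, an $S$-path has distinct ends in $S$ and no inner node in $S$. It is odd if it has an odd number of odd edges. Either there are $t$ disjoint odd $S$-paths, or at most $2t-2$ nodes meet all odd $S$-paths [2].
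* **(J)** For fixed $M$, $K_M$-free graphs of maximum degree at most $\Delta$ have chromatic number $O(\Delta\log\log\Delta/\log\Delta)$ (Johansson, see [13]).

### 6.1 Balanced sets with few neighbors

This subsection follows the approach of Geelen, Gerards, Reed, Seymour and Vetta [5]. We use nearly complete minors in place of complete ones to keep all bounds linear in $k$. The first lemma adapts an argument of Robertson and Seymour [17].

**Lemma 11** *Let $R$ be a set of $\rho\ge1$ nodes of a graph $F$. Let $B_1,\dots,B_m$, with $m\ge2\rho+\tau+2$, be disjoint and possibly empty node sets. Assume that each of them is connected or has all its components meeting $R$. Call $B_i$* free *if it is nonempty and misses $R$. Suppose that*

1. *some set is free, and every free set is adjacent to all but at most $\tau$ of the other sets;*
2. *no separation $(A,A')$ of order less than $\rho$ with $R\subseteq A$ has a free set inside $A'\setminus A$.*

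*Then there are $\rho$ disjoint connected sets, each containing one node of $R$ and adjacent to all but at most $\tau$ of the others.*

**Proof.** There are at least $m-\tau-\rho\ge\rho+2$ free sets. Take a counterexample with the fewest nodes plus edges. No edge has both ends in $R$, since deleting it would preserve the hypotheses.

Suppose that a separation $(A,A')$ of order $\rho$ has $R\subsetneq A$ and a free set inside $A'\setminus A$. Put $R'=A\cap A'$. By condition 2 and Menger's theorem, $F[A]$ has $\rho$ disjoint paths from $R$ to $R'$. Consider the smaller graph $F[A']$, with roots $R'$ and sets $B_i\cap A'$. If a component of $B_i\cap A'$ misses $R'$, it is a component of $B_i$ missing $R$. It is then all of $B_i$, it is free, and it keeps all its neighbors. A separation $(D,D')$ violating condition 2 in $F[A']$ would give the violating separation $(A\cup D,D')$ of $F$. So the hypotheses hold in $F[A']$, and its solution extends along the paths. Hence no such separation exists.

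Suppose next that an edge $e$ does not join two different sets $B_i$. Contract it, and let the new node belong to $R$ or to $B_i$ if an end of $e$ did. Only condition 2 could fail. A violating separation would lift to one of order $\rho$ with both ends of $e$ in $A\cap A'$. The previous paragraph gives $A=R$, so $e$ has both ends in $R$, which is impossible. Thus $F/e$ has a solution, and it lifts to $F$.

Every edge therefore joins two different sets. So the free sets are singletons, the other sets lie in $R$, and all further nodes outside $R$ are isolated. Suppose a set $X$ of fewer than $\rho$ nodes covered the edges between $R$ and the free nodes. Then $R\cup X$ and the complement of $R\setminus X$ would violate condition 2. By König's theorem, $R$ can be matched into the free nodes. The matching edges are the required sets. ■

**Lemma 12** *There is an absolute integer $C_1\ge81$ with the following property. Let $\Gamma$ be a simple signed graph with $\nu(\Gamma)\le k$, and let $F$ be a balanced $C_1k$-connected subgraph. Then there is a set $X$ of at most $40k$ nodes such that the block of $\Gamma-X$ containing $F-X$ is balanced.*

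**Proof.** Switch so that all edges of $F$ are even, and let $S$ be the node set of $F$. Suppose there are $20k$ disjoint odd $S$-paths, with ends $a_i,b_i$.

For large $C_1$, (N) gives a minor of $F$ on $200k$ nodes in which at most a $1/200$ fraction of the pairs is nonadjacent. At least $100k$ of its branch sets are nonadjacent to at most $2k$ others. Apply Lemma 11 to these sets, with $\rho=40k$ and $\tau=2k$. Condition 2 holds by the connectivity of $F$. We obtain disjoint connected sets $A_i\ni a_i$ and $B_i\ni b_i$ in $F$, each nonadjacent to at most $2k$ of the others.

Contract these sets and switch at every $B_i$. The edges of $F$ between $A_i$ and $B_j$ become odd, and the paths become even. Contract the paths, switching only at their inner nodes, and keep only odd edges. This gives an ordinary graph on $20k$ nodes in which every node misses at most $2k$ others. Each edge lies in at least $16k-2>3(2k+2)$ triangles, contrary to (5).

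By (P), a set $X$ of at most $40k$ nodes meets all odd $S$-paths. Suppose the block containing $F-X$ has an odd cycle. Join it to $S\setminus X$ by two disjoint paths in the block. With one of the two arcs of the cycle, they form an odd path with ends in $S$. This path contains an odd $S$-path, a contradiction. ■

**Lemma 13** *There is an absolute constant $C_0\ge1$ such that every nonempty simple signed graph $\Gamma$ with $n$ nodes and $\nu(\Gamma)\le k$ has the following properties.*

*(a) There is a nonempty balanced node set $B$ with $|\partial B|\le C_0k$.*

*(b) After suitable switchings, at most $C_0kn$ edges are odd.*

*(c) For $0<\xi<1$, all but at most $2\xi n$ nodes can be partitioned into a balanced set and a set inducing maximum degree at most $4C_0k/\xi^2$.*

**Proof.** Put $C_0=8C_1+41$. For (a) we may assume that all degrees exceed $C_0k$, since otherwise a single node suffices. Let $Y$ be a minimal nonempty set with $|\partial Y|\le41k$. Then $\Gamma[Y]$ has minimum degree at least $8C_1k$. Some switching makes at least half of its edges even, so by (M) it has a balanced $C_1k$-connected subgraph $F$. Let $X$ be as in Lemma 12, and let $D$ be the node set of the balanced block.

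Every component $W$ of $\Gamma-X-D$ has at most one neighbor in $D$, so $|\partial W|\le41k$. Since $W$ misses $F-X$, minimality shows that $W$ is not contained in $Y$. Thus every such component that meets $Y$ also meets $\partial Y$, and there are at most $41k$ of them. Let $X'$ be the set of their neighbors in $D$, and put $B=(D\cap Y)\setminus X'$. This set is nonempty, because $F$ has more than $81k$ nodes. Moreover $\partial B\subseteq\partial Y\cup X\cup X'$, which proves (a).

Applying (a) repeatedly partitions the nodes into balanced sets $B_1,B_2,\dots$, each with at most $C_0k$ neighbors in the later sets. Making the edges inside each set even proves (b).

For (c), call $B_i$ large if $|B_i|\ge C_0k/\xi$. Discard all later neighbors of large sets, which are at most $\xi n$ nodes. No edge now joins two large sets, so their remaining nodes form a balanced set. The other sets together induce at most $2C_0kn/\xi$ edges. In that subgraph, at most $\xi n$ nodes have degree above $4C_0k/\xi^2$. Discard these as well. ■

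### 6.2 Neighborhoods of cliques

**Lemma 14** *For all $C\ge1$ and $\eta>0$ there is an integer $L\ge4$ such that the following holds for every positive multiple $M$ of $L$ and all $k$ sufficiently large in terms of $C,\eta,M$. Let $G$ have $\nu(G)\le k$ and maximum degree at most $Ck$, and let $N$ be partitioned into $M$-cliques. Call an ordered pair $(v,y)$ of adjacent nodes* thin *if $y$ has at most $M/L^2$ neighbors in the clique of $v$. Then there are at most $\eta kn$ thin pairs.*

**Proof.** Put $\rho=1/(32C)$ and $\gamma=\rho\eta^2/40$. Choose $L\ge4$ with

$$C_0/L+2^{3-L}C<\gamma/4\qquad\text{and}\qquad1/L\le\gamma^2/(64C^2).\tag{7}$$

Suppose there are more than $\eta kn$ thin pairs. In particular $n>\eta k$. We construct a signed minor contradicting Lemma 13(b).

The nodes of a thin pair lie in different cliques. So we can declare each clique red or blue in such a way that at least $\eta kn/4$ thin pairs have $v$ red and $y$ blue. Let $A$ be the bipartite graph of these pairs. A *triple* is a sequence $(v,y,w)$ with $y$ blue, $vy,wy\in A$, and $v,w$ in different cliques. By the Cauchy–Schwarz inequality, the number of triples is at least

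$$\eta^2k^2n/16-MCkn\ge\eta^2k^2n/20 .$$

Partition each red clique independently and uniformly at random into *cells* of size $L$. Independently, mark each edge of $A$ with probability $\rho/k$. A triple $(v,y,w)$ is *active* if $wy$ is marked. An active triple is *clean* if no other marked edge meets $w$ or $y$, and no other active triple joins the same two cells.

Condition on $(v,y,w)$ being active. By thinness, any fixed blue node has in expectation at most $1/L$ neighbors in $A$ among the other nodes of the cell of $v$. The same holds for the cell of $w$. The triple can fail to be clean in three ways.

* Another marked edge meets $w$ or $y$. This has probability at most $2C\rho$.
* Another triple $(v',y,w)$ joins the same cells. This has probability at most $1/L$.
* A triple with a different marked edge joins the same cells. Consider paths $a,y',b$ of $A$ from the cell of $v$ to the cell of $w$. In expectation, at most $Ck(1+1/L)$ of them have $a=v$. Counting from $b$, at most $L\cdot Ck/L$ have $a\ne v$. Each path gives two triples, so this event has probability at most $6C\rho$.

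The sum is at most $1/2$. We may therefore fix an outcome with at least $\gamma kn$ clean triples. Every red node lies in at most $2Ck$ of them.

Now give the red nodes independent uniform signs $\sigma_v=\pm1$. A cell containing both signs is a clique, so it has a spanning tree along which the signs alternate. For each clean triple $(v,y,w)$ with $w$ in this cell, attach $y$ to $w$ as a leaf of sign $-\sigma_w$. The resulting trees are disjoint. Switch at the negative nodes, contract the trees, and keep the edges $vy$ of clean triples between them. This gives a simple signed minor on at most $n/L$ nodes. In it, $vy$ is odd exactly if $\sigma_v\sigma_w=-1$.

For a sign function $\tau$ that is constant on cells, let $f(\sigma,\tau)$ count the clean triples with $\sigma_v\sigma_w\tau_v\tau_w=-1$. With probability at least $1/2$, at most $2^{2-L}n$ nodes lie in cells on which $\sigma$ is constant. In that case, Lemma 13(b) and (7) give some $\tau$ with

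$$f(\sigma,\tau)\le C_0kn/L+2^{3-L}Ckn<\gamma kn/4 .$$

For fixed $\tau$, however, the expectation of $f$ is at least $\gamma kn/2$. Changing one $\sigma_v$ changes $f$ by at most $2Ck$. By the bounded differences inequality [12], the probability that any such $\tau$ exists is at most

$$2^{n/L}\exp\big(-\gamma^2n/(32C^2)\big).$$

By (7), this is less than $1/2$ for large $k$, a contradiction. ■

### 6.3 Extending a coloring

In the next lemma, it is essential that the coefficient of $|H|$ does not depend on $\xi$.

**Lemma 15** *Let $0<\varepsilon<1/100$ and $0<\xi<1$, and let $k$ be sufficiently large in terms of both. Let $\nu(G)\le(1-10\varepsilon)k$ and $N=H\,\dot\cup\,Y$. Then $H$ has a partition into independent sets with the following properties.*

* *The graph $G'$ obtained from $G[H]$ by identifying each set to one node has $\nu(G')\le\nu(G)$.*
* *Every partial $k$-coloring of $G'$, read as a coloring of $H$, extends to a partial $k$-coloring of $G$ leaving at most $6\xi|Y|+3|H|/\varepsilon$ nodes of $Y$ uncolored.*

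**Proof.** Put

$$q=\lceil1/\varepsilon\rceil+1,\quad\beta=\varepsilon/q,\quad C=4C_0/\xi^2,\quad\delta=\varepsilon\exp\Big(-\frac{C+1}{\varepsilon\beta}\Big).$$

Take $L$ from Lemma 14 for $C$ and $\eta=\xi\delta/2$, and put $C'=CL^2+1$. Then choose, in this order and each sufficiently large, an integer $m\ge q$, a multiple $M$ of $L$, and $k$.

*Step 1: decomposition.* Apply Lemma 13(c) to $G[Y]$, discarding at most $2\xi|Y|$ nodes. In the part of maximum degree at most $Ck$, choose a maximal family of disjoint $M$-cliques. Let $Y_1$ be their union, and let $Y_2$ consist of all other undiscarded nodes of $Y$. By (J), $\chi(G[Y_2])=o(k)$.

*Step 2: identifications.* We use the classical device of merging nonadjacent nodes by contraction. Start with the singletons of $H$ as classes, and with all nodes of $Y$ unused. Suppose that two distinct nonadjacent classes are joined by a path whose interior consists of one or three unused nodes of $Y$. Merge the two classes and declare the inner nodes used. Repeat this as long as possible, and discard the at most $3|H|$ used nodes.

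Let $H'$ be the final set of classes and $G'$ the graph on it. All contracted paths have even length. So the ordinary graph $\Gamma$ on $H'$ and the unused nodes is a signed minor of $G$, and $\nu(G')\le\nu(\Gamma)\le\nu(G)$.

Since no further merge is possible, the neighbors in $H'$ of an unused node form a clique. If a chosen $M$-clique has at least three unused nodes, all their neighbors in $H'$ together form a clique. These cliques have at most $\nu(G)+1\le(1-9\varepsilon)k$ nodes.

From now on, fix an arbitrary partial $k$-coloring of $G'$.

*Step 3: coloring $Y_2$.* Choose a constant $\ell$ with $(1-9\varepsilon)^\ell\le\xi$. Partition $Y_2$ into $o(k)$ independent sets, and assign to them disjoint, uniformly random sets of $\ell$ colors each. At most $\varepsilon k$ colors are *reserved* in this way. For an unused node of $Y_2$, all of its $\ell$ colors occur on its neighbors in $H'$ with probability at most $\xi$. Fix an assignment that allows us to color all but at most $\xi|Y|$ unused nodes of $Y_2$.

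*Step 4: coloring $Y_1$.* Apply Theorem 8 to the subgraph of $\Gamma$ on $H'$ and the unused nodes of $Y_1$, with distinguished set $H'$. Every $q$-clique outside $H'$ has at most $(1-8\varepsilon)k$ preceding common neighbors.

Discard the nodes of $Y_1$ with more than $\varepsilon k$ later neighbors in $H'$. By Theorem 8(ii), there are at most $2|H|/\varepsilon$ of them. Also discard the nodes $v$ lying in more than $\delta k/2$ thin pairs $(v,y)$ of $G[Y_1]$. By Lemma 14, there are at most $\xi|Y|$ of them. Let $Y^*$ be what remains of $Y_1$.

Go through $Y^*$ in order. A color is *available* at a node if it is not reserved and occurs on no neighbor. If at least $\delta k$ colors are available, choose one uniformly at random. Otherwise leave the node uncolored. Any $j$ specified nodes of $Y^*$ then receive specified colors with probability at most $(\delta k)^{-j}$.

It remains to show that in expectation at most $2\xi|Y|$ nodes of $Y^*$ stay uncolored.

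*Step 5: homogeneous subcliques.* Fix a chosen $M$-clique $Q$ with $|Q\cap Y^*|\ge3$. Let $T$ consist of the nodes of $Y^*$ with more than $M/L^2$ neighbors in $Q$, together with the neighbors of $Q\cap Y^*$ in $H'$. Then $|T|\le C'k$, and $T\cap H'$ is a clique.

Cut the order into at most $4C'/\delta$ intervals, each containing at most $\delta k/2$ nodes of $T$. For an interval $I$, let $T_I$ consist of $T\cap H'$ and the nodes of $T$ preceding $I$. When a node $v\in Q\cap Y^*\cap I$ is treated,

$$\text{at most }\delta k\text{ of its colored neighbors in }H'\cup Y^*\text{ lie outside }T_I.\tag{8}$$

Indeed, such a neighbor either forms a thin pair with $v$ or lies in $T\cap I$.

For these nodes $v$, let $h_v:T_I\to\{0,1\}$ indicate nonadjacency to $v$. Use the inner product $\langle h,h'\rangle=\frac1k\sum_{x\in T_I}h(x)h'(x)$. Label each pair $v,w\in Q\cap Y^*\cap I$ by $\lfloor m\langle h_v,h_w\rangle\rfloor$. There are at most $mC'+1$ labels. Repeatedly remove $m$-sets all of whose pairs have the same label. By Ramsey's theorem, the number of nodes left over is bounded independently of $M$ and $k$.

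For large $M$, at most $\xi M$ nodes of $Q\cap Y^*$ are left over in all intervals together. The same bound covers cliques with $|Q\cap Y^*|<3$. It now suffices to prove that in each removed $m$-set $W$ the expected fraction of uncolored nodes is at most $\xi$.

*Step 6: good colors.* Let $f(x)$ be the fraction of $W$ adjacent to $x\in T_I$, and put $T^+=\{x\in T_I:f(x)>1-\beta\}$.

A $q$-subset of $W$ has at most $(1-7\varepsilon)k$ common neighbors in $T_I$. Indeed, each of them precedes the subset or is a later neighbor in $H'$ of its first node. A node of $T^+$ is a common neighbor of a uniformly random $q$-subset with probability at least $1-q\beta=1-\varepsilon$. Hence

$$|T^+|\le\frac{1-7\varepsilon}{1-\varepsilon}\,k\le(1-6\varepsilon)k.$$

Also $\sum_{x\in T_I}f(x)\le(C+1)k$ by the degree bounds.

Let $S_a$ be the set of nodes of $T_I$ with color $a$. Call $a$ *good* if it is not reserved and

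$$S_a\cap T^+=\emptyset,\qquad\sum_{x\in S_a}f(x)\le\frac{C+1}\varepsilon,\qquad|S_a|\le r:=\frac{C'}\varepsilon .$$

At least $6\varepsilon k$ colors miss $T^+$, and each of the other three requirements excludes at most $\varepsilon k$ colors. So in every outcome at least $3\varepsilon k$ colors are good.

For $S\subseteq T_I$ put $\pi(S)=\prod_{x\in S}(1-f(x))$. Since $1-u\ge e^{-u/\beta}$ for $0\le u\le1-\beta$, every good color has $\pi(S_a)\ge\delta/\varepsilon$. Therefore

$$\Pi:=\sum_{a\text{ good}}\pi(S_a)\ge3\delta k .$$

Let $A_v$ count the good colors $a$ for which $v$ has no neighbor in $S_a$. By (8), an uncolored $v\in W$ has $A_v<2\delta k$. The fraction of uncolored nodes in $W$ is thus at most $V/(\delta k)^2$, where

$$V=\frac1m\sum_{v\in W}(A_v-\Pi)^2 .$$

*Step 7: the variance.* Implied constants below depend only on $C'$, $r$ and $\delta$. Let $g(S)$ be the fraction of $W$ with no neighbor in $S$, and put $e(S)=|g(S)-\pi(S)|$. We claim that

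$$\sum_{S\subseteq T_I,\ |S|=j}e(S)=O(m^{-1/2})\,k^j\qquad\text{for }j\le2r.\tag{9}$$

Let $\bar h=1-f$ be the mean of the $h_v$ over $W$. By the choice of $W$, all $\langle h_v,h_w\rangle$ with $v\ne w$ are within $1/m$ of one number $\lambda\in[0,C']$. So $\langle h_v,\bar h\rangle$ and $\langle\bar h,\bar h\rangle$ equal $\lambda+O(1/m)$. Consequently,

$$\Big\|\frac1m\sum_vh_v^{\otimes j}-\bar h^{\otimes j}\Big\|^2=\frac1{m^2}\sum_{v,w}\langle h_v,h_w\rangle^j-\frac2m\sum_v\langle h_v,\bar h\rangle^j+\langle\bar h,\bar h\rangle^j=O(1/m).$$

On a tuple listing the elements of $S$, the tensor on the left has the entry $g(S)-\pi(S)$. The Cauchy–Schwarz inequality now gives (9).

Expand $V$ as a sum over pairs of good colors. Each diagonal term is at most one. For $a\ne b$ we have $\pi(S_a\cup S_b)=\pi(S_a)\pi(S_b)$, and so

$$V\le k+\sum_{a\ne b\text{ good}}\big(e(S_a\cup S_b)+e(S_a)+e(S_b)\big).$$

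Fix disjoint sets $S,S'\subseteq T_I$. The expected number of pairs $a\ne b$ with $S_a=S$ and $S_b=S'$ is at most

$$k^2(\delta k)^{-|S|-|S'|}.$$

For nodes in $Y^*$ this follows from Step 4. Since $T\cap H'$ is a clique, each of the two color classes contains at most one node of $H'$. Such a node determines the color, which saves a factor $k\ge\delta k$.

Summing over $|S|,|S'|\le r$ and using (9), we obtain $\mathbb E V\le k+O(m^{-1/2})k^2$. For large $m$ and $k$ this is at most $\xi(\delta k)^2$, as required.

In some outcome, therefore, at most $6\xi|Y|+3|H|+2|H|/\varepsilon$ nodes of $Y$ are uncolored. Since $3\le1/\varepsilon$, the lemma follows. ■

### 6.4 Arbitrary weights

**Proof of Theorem 6.** Fix $0<\varepsilon<1/100$. Choose integers $\Lambda\ge12/\varepsilon$ and $J$ with $(1+\varepsilon)^{-J}\le\varepsilon$. Put $\xi=\varepsilon\Lambda^{-J}/12$, and let $k$ be large enough for Lemma 15. We prove the following by induction on $n$.

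*If $\nu(G)\le(1-10\varepsilon)k$, some partial $k$-coloring leaves weight at most $9\varepsilon\,\omega(N)$ uncolored.*

We may assume $N\ne\emptyset$ and $\omega>0$. Put $\Phi(t)=\sum_i\min\{\omega_i,t\}$. The inequality $\Phi(\Lambda t)\le(1+\varepsilon)\Phi(t)$ fails for small $t>0$ and holds for large $t$. Let $t$ be the smallest integer power of $\Lambda$ for which it holds. Put $\varphi=\Phi(t)$ and $t_0=t\Lambda^{-J}$. By minimality, $\Phi(t_0)\le\varepsilon\varphi$. Define

$$Y=\{i:t_0\le\omega_i<2t\},\qquad H=\{i:\omega_i\ge\Lambda t\}.$$

The nodes of weight below $t_0$ weigh at most $\varepsilon\varphi$ in total. If $\omega_i\ge2t$, then $\min\{\omega_i,\Lambda t\}\le2(\min\{\omega_i,\Lambda t\}-t)$. Summing this inequality gives

$$\sum_{i:\,2t\le\omega_i<\Lambda t}\omega_i+\Lambda t|H|\le2\big(\Phi(\Lambda t)-\Phi(t)\big)\le2\varepsilon\varphi.\tag{10}$$

So the nodes outside $Y\cup H$ weigh at most $3\varepsilon\varphi$, and we leave them uncolored. Moreover, the nodes outside $Y$ contribute at most $3\varepsilon\varphi$ to $\Phi(t)$. Hence $\omega(Y)\ge\varphi/2$, and in particular $|H|<n$.

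Apply Lemma 15 to $G[H\cup Y]$, and give each node of $G'$ the total weight of its class. By induction, $G'$ has a partial $k$-coloring missing weight at most $9\varepsilon\,\omega(H)$. By (10), its extension misses in $Y$ a weight of at most

$$2t\big(6\xi|Y|+3|H|/\varepsilon\big)\le\varepsilon t_0|Y|+12\varphi/\Lambda\le\varepsilon\,\omega(Y)+\varepsilon\varphi .$$

The uncolored weight outside $H$ is thus at most $\varepsilon\,\omega(Y)+4\varepsilon\varphi\le9\varepsilon\,\omega(Y)$. This completes the induction.

Finally, let $\nu(G)\le k'$ with $k'$ large. Apply the statement just proved with $k=\lceil k'/(1-10\varepsilon)\rceil$, and keep the $k'$ heaviest color classes. Their weight is at least

$$(1-9\varepsilon)\frac{k'}k\,\omega(N)\ge(1-20\varepsilon)\,\omega(N).$$

Rescaling $\varepsilon$ proves the theorem. ■

## 7 The dimension as a coloring parameter

By Corollary 7 and Example 10, the largest fractional chromatic number of a graph with $\mathrm d(G)\le k$ is $(1+o(1))k$. The failure of minor monotonicity observed in [6] is an advantage here. The parameter equals one on all bipartite graphs with an edge, whereas tree-width, $h$ and $\mu$ are unbounded on them.

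Two questions remain open. The first is whether $\chi(G)\le(1+o(1))\mathrm d(G)$ holds without any restriction on the graph. The nodes discarded in Lemma 15 have small weight, but our proof does not show that they induce a graph of small chromatic number. The second is whether the exact inequality $\chi(G)\le\mathrm d(G)+1$ holds. It does for $\mathrm d(G)\le2$: a graph without an odd $K_3$ minor is bipartite, and one without an odd $K_4$ minor is $3$-colorable by Catlin's theorem [11].
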